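# Global Linear Convergence to Local Minmax Equilibrium in Generic Smooth Nonconvex-Concave Games on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent-ascent with timescale separation (τ-GDA) in constrained zero-sum games with a Lipschitz gradient, where the minimizing player's problem is nonconvex and the maximizing player's problem is only concave. For compact convex action sets, we prove that after almost every linear perturbation of the cost, the game has a finite condition number that plays the role of $L/\mu$ in strongly concave games. In these games, smoothed τ-GDA with constant learning rates and a finite, game-dependent timescale separation converges linearly to a critical point from every initialization. With vanishing random perturbations of the iterates, the limit is almost surely a strict local minmax equilibrium. For $C^2$ costs and semialgebraic action sets, random initialization of a damped update suffices. No strict saddle property is assumed. We prove corresponding results for projected τ-GDA in generic constrained nonconvex-PŁ games, where the random initialization result requires a strongly concave or unconstrained maximizing player. All results use exact gradients, and the constants in the rates depend on the game.

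## 1 Introduction

This paper concerns zero-sum games

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),$$

where $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Y\subset\mathbb R^{d_2}$ are closed and convex, $f$ has a Lipschitz gradient, and $f(\cdot,y)$ may be nonconvex.

Fiez, Ratliff, Mazumdar, Faulkner and Narang [10] asked when gradient-based learning converges globally to an equilibrium of such a game, as opposed to a mere stationary point. They showed that τ-GDA with a finite timescale separation does so under three restrictions. The game is unconstrained, $f(x,\cdot)$ is strongly concave (SC) or satisfies the Polyak-Łojasiewicz (PŁ) inequality, and the dynamics have the strict saddle property. They left the constrained case open. The applications that motivate their work are constrained and only concave in $y$, so they must be modified before the theory applies.

The concave case is harder because best responses jump. The maximizing player cannot track them at any finite speed, and known global guarantees for single-loop methods concern stationarity, at rates polynomial in $1/\varepsilon$.

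We show that this difficulty disappears in almost every smooth concave game on compact convex sets. The maximizing player's optimality condition does not determine $y$. After a generic linear perturbation, however, the optimality conditions of the *two players together* determine $y$ in a Lipschitz way. This is enough for a finite timescale separation to work.

### 1.1 Contributions

Throughout, $\nabla f$ is Lipschitz. The set $\mathcal X$ is compact, or more generally the game satisfies a condition at infinity (Assumption 2). In concave games $\mathcal Y$ is compact.

1) Theorem 1 shows that almost every linear tilt of a nonconvex-concave game is *regular* and has a finite condition number $\chi$. It needs no second derivatives and no structure on the constraints beyond convexity.

2) Theorem 2 is the main result. In a regular nonconvex-concave game, smoothed τ-GDA with $\tau\ge10^6\chi^2$ converges linearly from every initialization. With vanishing perturbations, the limit is almost surely a strict local minmax equilibrium. Random initialization and damping can replace the perturbations if $f\in C^2$ and strict complementarity holds, which is generic for semialgebraic constraints. Letting $\tau$ grow like $k^\theta$, $0<\theta<1/2$, removes the need to know $\chi$ in the first two claims and gives the rate $\exp(-ck^{1-\theta})$.

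3) Theorem 3 gives the constant-rate guarantees for projected τ-GDA, without smoothing, in constrained nonconvex-PŁ games that satisfy a corresponding generic regularity condition. Best responses need not be isolated. For generic games, this answers the question on constraints raised in [10].

### 1.2 Practical Motivation

Fair classification, adversarial training against finitely many attacks, and distributionally robust learning lead to games of the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \sum_i y_i\ell_i(x)-q(y),$$

where $\mathcal Y$ is a simplex or a product of simplices and $q$ is convex, possibly zero [10, Examples 1–3]. Suppose the $\ell_i$ and $q$ are $C^2$ and $\mathcal X$ is a ball or a box. Every part of Theorem 2 then applies with probability one after adding a random linear term in $x$ and a random constant to each loss. These may have any joint density and may be arbitrarily small. The constraint on $y$ is kept, and no regularizer is added.

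### 1.3 Organization

Section 2 reviews related work and Section 3 gives definitions. Section 4 establishes generic regularity, Section 5 presents the convergence results, and Section 6 discusses their limits. Proofs are in the appendix.

## 2 Related Work

**Nonconvex-PŁ and Nonconvex-SC Zero-Sum Games.** The closest equilibrium guarantee is [10, Theorem 2], which is asymptotic and has the three restrictions listed above. Our potential function for PŁ games is theirs, with a different weight. Smoothness of the value function in this class is due to Nouiehed et al. [23]. Ha [11] shows that a timescale ratio of order $(L/\mu)^2$ is necessary in PŁ games, and this is the order in Theorem 3.

**Nonconvex-Concave Zero-Sum Games.** Two-timescale GDA finds approximate stationary points in $\mathcal O(\varepsilon^{-6})$ steps [19]. Zhang, Xiao, Sun and Luo [29] introduced smoothed GDA. They proved an $\mathcal O(\varepsilon^{-4})$ bound in general and an $\mathcal O(\varepsilon^{-2})$ bound for finite maxima under strict complementarity. Our Algorithm 2 is a simultaneous version of their method, and the potential in Lemma 1 is theirs. Later analyses assume a Kurdyka-Łojasiewicz inequality for the inner problem [18] or sharpen worst-case rates [17]. These works concern stationarity. To our knowledge, neither a linear rate nor convergence to local minmax equilibria was known for a single-loop method on generic nonconvex-concave games.

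**Nonconvex-Nonconcave Zero-Sum Games.** Local minmax points were defined in [14], and their calm version in [21]. Chae et al. [3] study local stability when the inner Hessian is singular. Chen et al. [4] give a method whose only possible limits are local minmax points, using a grid search of size exponential in the dimension. Hu and Simchi-Levi [12] obtain almost sure convergence in unconstrained games that have nondegenerate stationary points and a calm local minmax point. Their method uses value comparisons and global random restarts. Our methods perform no global search.

**Escaping Saddle Points.** Random initialization avoids strict saddles in smooth problems [16], but this can fail under constraints [22]. Occasional random perturbations are used in [13]. Genericity under linear tilts goes back to [28]; see also [7]. For generic semialgebraic or definable minimization problems, saddle avoidance is proved through active manifolds in [2, 5, 6]. We take from [5] the idea of damping an update to make it invertible. Our damping uses Robinson's normal map [26], as in [25], and our merit function is of the type used in [24]. Deriving linear rates and quadratic growth from error bounds is classical [1, 8, 20]. Our contribution is to show that generic concave games can be reduced to a setting where such single-player arguments apply.

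## 3 Preliminaries

**Notation.** Let $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. We write $\Pi_S$ and $N_S$ for the projection onto and normal cone of a closed convex set $S$. Norms are Euclidean, and $\|v\|_\Lambda^2=v^\top\Lambda v$. Let $g=(\nabla_1f,-\nabla_2f)$ and $\Phi(x)=\sup_{y\in\mathcal Y}f(x,y)$, and let $\mathcal Y_*(x)$ be the set of best responses. A *tilt* of $f$ is

$$f_{a,b}(x,y)=f(x,y)+\langle a,x\rangle-\langle b,y\rangle .$$

**Stationarity Notions.** The players' residuals are

$$r_1(z)=\operatorname{dist}(0,\nabla_1f(z)+N_{\mathcal X}(x)),\qquad r_2(z)=\operatorname{dist}(0,-\nabla_2f(z)+N_{\mathcal Y}(y)),$$

and $r=(r_1^2+r_2^2)^{1/2}$. A point is *critical* if $r(z)=0$ and *ε-critical* if $r(z)\le\varepsilon$.

**Classes of Games.**

**Assumption 1.** *The sets $\mathcal X,\mathcal Y$ are nonempty, closed and convex, $f\in C^1(\mathbb R^{d_1+d_2})$, and $\nabla f$ is $L$-Lipschitz on $\mathcal Z$, with $L>0$.*

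**Assumption 2.** *The function $\Phi$ is bounded below on $\mathcal X$. For some $B$, the residual $r$ is bounded away from zero on $\{z\in\mathcal Z:\|x\|\ge B\}$.*

Assumption 2 holds for every tilt if $\mathcal X$ is compact. It also holds for every tilt if $\mathcal X=\mathbb R^{d_1}$ and $f=f_0+\lambda\|x\|^2$ with $\lambda>0$ and $\nabla_1f_0$ bounded on $\mathcal Z$.

**Definition 1** (Nonconvex-Concave Game)**.** *The set $\mathcal Y$ is compact, and $f(x,\cdot)$ is concave on $\mathcal Y$ for each $x\in\mathcal X$.*

**Definition 2** (Nonconvex-PŁ Game)**.** *The set $\mathcal X$ has nonempty interior, $\Phi$ is finite on $\mathcal X$, and $r_2^2\ge2\mu(\Phi-f)$ on $\mathcal Z$ for some $\mu\in(0,L]$. We put $\kappa=L/\mu$.*

The interior condition can always be met by passing to the affine hull of $\mathcal X$. The PŁ inequality holds if each $f(x,\cdot)$ is $\mu$-strongly concave, and we then call the game nonconvex-SC.

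**Learning Dynamics.** Both algorithms have the form

$$\omega_{k+1}=T_k(\omega_k),\qquad T_k(\omega)=(1-\alpha)\omega+\alpha\big(w-\gamma\Lambda_kh(w)\big),\quad w=\Pi_{\mathcal W}(\omega), \tag{1}$$

with $\gamma>0$ and $\alpha\in(0,1]$. The iterates played are $w_k=\Pi_{\mathcal W}(\omega_k)$. For $\alpha=1$ this is the usual projected update $w_{k+1}=\Pi_{\mathcal W}(w_k-\gamma\Lambda_kh(w_k))$. We call the update *damped* if $\alpha\le1/2$. Without constraints, damping only rescales $\gamma$.

> **Algorithm 1 (Projected τ-GDA).** Run (1) with $w=(x,y)$, $\mathcal W=\mathcal Z$, $h=g$ and $\Lambda_k=\operatorname{blockdiag}(I,\tau I)$. For this algorithm put $\theta=0$.

> **Algorithm 2 (Smoothed τ-GDA).** Run (1) with $w=(x,y,u)$, $\mathcal W=\mathcal Z\times\mathbb R^{d_1}$,
> $$h(w)=\big(\nabla_1f(z)+2L(x-u),\ -\nabla_2f(z),\ 2L(u-x)\big),\qquad \Lambda_k=\operatorname{blockdiag}\big(I,\ \nu I,\ \tfrac{\nu}{\tau_k}I\big),$$
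> where $\nu=1/128$ and $\tau_k=\tau(k+1)^\theta$ with $\theta\in[0,1/2)$.

The *anchor* $u$ is a slow average of $x$, and $\tau_k$ is the timescale separation between the maximizing player and the anchor. In both algorithms $T_k(\omega)=\omega-\alpha\gamma\Lambda_kF(\omega)$, where

$$F(\omega)=h(w)+(\gamma\Lambda_k)^{-1}(\omega-w)\in h(w)+N_{\mathcal W}(w).$$

The map $F$ is Lipschitz. It does not depend on $k$, because the anchor block of $\omega-w$ is zero.

The *perturbed* version of either algorithm is $\omega_{k+1}=T_k(\omega_k+\delta_k)$. Here $\delta_k=0$ unless $k=j^2$ with $j\ge1$, and

$$\delta_{j^2}=\rho_j\xi_j,\qquad \rho_j=\min\big\{\rho_{j-1}/2,\ \ j\|F(\omega_{j^2})\|+e^{-j^2}\big\}. \tag{2}$$

The $\xi_j$ are independent and uniform in the unit ball, and $\rho_0>0$ is arbitrary. The total length of all perturbations is at most $\rho_0$.

**Equilibrium Notions.**

**Definition 3** (Strict Local Minmax Equilibrium)**.** *A critical point $(x^*,y^*)$ is a strict local minmax equilibrium if $y^*\in\mathcal Y_*(x^*)$ and there are $c,C>0$ such that, for all $x\in\mathcal X$ near $x^*$,*

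$$\max\big\{f(x,y):y\in\mathcal Y,\ \|y-y^*\|\le C\|x-x^*\|\big\}\ \ge\ f(x^*,y^*)+c\|x-x^*\|^2 .$$

Such a point is a calm local minmax point [14, 21], and $x^*$ is a strict local minimizer of $\Phi$. In our classes of games, at an interior point where $f$ is $C^2$ and $\nabla_2^2f$ is invertible, Definition 3 is equivalent to the Schur complement condition in [10]. It remains meaningful when $\nabla_2^2f$ is singular, as happens when $f$ is linear in $y$ or best responses are not isolated.

## 4 Regularity Analysis

**Definition 4** (Regularity)**.** *A set-valued map $A$ is regular if $A^{-1}(0)$ is finite and there are $K,\eta>0$ such that*

$$\operatorname{dist}(0,A(v))\le\eta\quad\Longrightarrow\quad \operatorname{dist}(v,A^{-1}(0))\le K\operatorname{dist}(0,A(v)).$$

*A nonconvex-concave game is* regular *if $g+N_{\mathcal Z}$ is regular. A nonconvex-PŁ game is* regular in $x$ *if $\nabla\Phi+N_{\mathcal X}$ is regular.*

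In PŁ games $\nabla\Phi$ exists by Lemma 3 in Appendix A. The following quantity replaces $\kappa$ in concave games.

**Definition 5** (Condition Number)**.** *The condition number of a nonconvex-concave game is the least $\chi\ge1$ such that*

$$L\|y-y'\|\le\chi\big(r(z)+r(z')+L\|x-x'\|\big)\qquad\text{for all }z,z'\in\mathcal Z. \tag{3}$$

*If there is no such number, $\chi=\infty$.*

Strong concavity gives (3) with $\chi=\kappa$, even with $r_2$ in place of $r$. In a game that is linear in $y$, the version with $r_2$ fails at every $x$ with two best responses. Including the minimizing player's residual is what allows (3) to hold.

Two further notions are needed only for random initialization. A closed convex set is *piecewise smooth* if its projection is $C^1$ on an open set of full measure. Every closed convex semialgebraic set qualifies, since its projection is semialgebraic. A game is *strictly complementary* if, at each critical point $z^*$, $\Pi_{\mathcal X}$ is $C^1$ near $x^*-\nabla_1f(z^*)$ and $\Pi_{\mathcal Y}$ is $C^1$ near $y^*+\nabla_2f(z^*)$.

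**Theorem 1.** *Suppose Assumption 1 holds.*

1) *Let the game be nonconvex-concave. For almost every $(a,b)$, the game $f_{a,b}$ is regular if it satisfies Assumption 2, and it is strictly complementary if $\mathcal X,\mathcal Y$ are piecewise smooth. Every regular nonconvex-concave game has $\chi<\infty$.*

2) *Let the game be nonconvex-PŁ. For almost every $a$, the game $f_{a,0}$ is regular in $x$ if it satisfies Assumption 2, and it is strictly complementary if $\mathcal X$ is piecewise smooth and $\mathcal Y=\mathbb R^{d_2}$.*

3) *Let the game be nonconvex-SC. For almost every $(a,b)$, the game $f_{a,b}$ is regular in $x$ if it satisfies Assumption 2, and it is strictly complementary if $\mathcal X,\mathcal Y$ are piecewise smooth.*

In each case the tilt preserves the class of the game and its constants $L$ and, where defined, $\mu$.

## 5 Convergence Analysis

### 5.1 Convergence to Strict Local Minmax Equilibrium

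We show that each algorithm is a projected gradient method with small relative error for a single function $V$. Let

$$R(w)=\operatorname{dist}(0,h(w)+N_{\mathcal W}(w)),\qquad \mathcal S=\{w\in\mathcal W:R(w)=0\}.$$

The set $\mathcal S$ consists of the critical points of the game, with $u=x$ in Algorithm 2. Derivatives and local minimizers of functions on $\mathcal W$ are taken relative to $\mathcal W$.

**Definition 6** (Potential)**.** *A differentiable function $V:\mathcal W\to\mathbb R$ that is bounded below is a potential for the rates $\Lambda$ if:*

- **(P1)** $\|\psi(w)-\psi(w')\|_\Lambda\le\frac1{10\gamma}\|w-w'\|_{\Lambda^{-1}}$ *for $\psi\in\{h,\nabla V\}$ and all $w,w'\in\mathcal W$.*
- **(P2)** $\|h(w)-\nabla V(w)\|_\Lambda\le\frac14\|h(w)+n\|_\Lambda$ *for all $w\in\mathcal W$ and $n\in N_{\mathcal W}(w)$.*
- **(P3)** *$V(\mathcal S)$ is finite, and for some $K,\eta>0$, $\operatorname{dist}(w,\mathcal S)\le KR(w)$ whenever $R(w)\le\eta$.*
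- **(P4)** *The set of local minimizers of $V$ in $\mathcal S$ is at positive distance from the rest of $\mathcal S$.*

For Algorithm 2, define

$$f_u(x,y)=f(x,y)+L\|x-u\|^2,\qquad \varphi(y,u)=\min_{x\in\mathcal X}f_u(x,y),\qquad M(u)=\max_{y\in\mathcal Y}\varphi(y,u).$$

**Lemma 1.** *Consider Algorithm 2 with $\gamma\le1/(400L)$ in a regular nonconvex-concave game satisfying Assumptions 1–2. Then*

$$V(x,y,u)=f_u(x,y)-2\varphi(y,u)+2M(u)$$

*is a potential for $\Lambda_k$ whenever $\tau_k\ge10^6\chi^2$. If $(x^*,y^*,x^*)\in\mathcal S$ locally minimizes $V$, then $(x^*,y^*)$ is a strict local minmax equilibrium.*

**Lemma 2.** *Consider Algorithm 1 with $\tau\ge64\kappa^2$ and $\gamma\le1/(20\tau L)$ in a nonconvex-PŁ game that is regular in $x$ and satisfies Assumptions 1–2. Then $V=2\Phi-f$ is a potential for $\Lambda_k$, and its local minimizers in $\mathcal S$ are strict local minmax equilibria.*

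Near a point of $\mathcal S$ that is not a local minimizer, (P3) forces $V$ to drop by order $t^2$ within distance $t$, for every small $t$. A perturbation of size $t$ finds such a drop with probability bounded below, and later perturbations are too small to undo it. This leads to the main result.

**Theorem 2.** *Consider a regular nonconvex-concave game satisfying Assumptions 1–2. Run Algorithm 2 with $\alpha\in(0,1]$ and $\gamma\le1/(400L)$. Suppose that either $\theta=0$ and $\tau\ge10^6\chi^2$, or $\theta\in(0,1/2)$ and $\tau>0$ is arbitrary.*

*(a) From every initialization, the unperturbed iterates converge to a critical point $z^*$, and for some $c>0$,*
$$\|z_k-z^*\|=\mathcal O\big(\exp(-ck^{1-\theta})\big).$$

*(b) From every initialization, the perturbed iterates almost surely converge to a strict local minmax equilibrium, with a rate of the same form.*

*(c) Suppose also that $\theta=0$, $\alpha\le1/2$, $f\in C^2$, and the game is strictly complementary. Then for Lebesgue almost every $\omega_0$, the limit in (a) is a strict local minmax equilibrium.*

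*The constants in the rates may depend on the game, the parameters and the run.*

By Theorem 1, parts (a) and (b) hold for almost every tilt of every nonconvex-concave game with a Lipschitz gradient on compact convex sets. In particular, almost every such tilt has a strict local minmax equilibrium. For $\theta>0$, the algorithm needs to know only $L$.

**Theorem 3.** *Consider a nonconvex-PŁ game that is regular in $x$ and satisfies Assumptions 1–2. Run Algorithm 1 with $\alpha\in(0,1]$, $\tau\ge64\kappa^2$ and $\gamma\le1/(20\tau L)$. Then statements (a)–(c) of Theorem 2 hold with $\theta=0$, where (c) again requires $\alpha\le1/2$, $f\in C^2$ and strict complementarity.*

**Remark 1.** The following example shows why Theorem 2 uses an anchor and why a constant $\tau$ depends on the game. Let $f=\epsilon(xy-x^2/2)$ on $[-\frac12,\frac12]\times[-1,1]$, with $0<\epsilon\le1/2$ and $L=1$. For $|a|,|b|<\epsilon/4$, the only critical point of $f_{a,b}$ is the interior point $(b/\epsilon,(b-a)/\epsilon)$, and the game is regular.

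For Algorithm 1, the Jacobian of $-\Lambda h$ there has trace $\epsilon>0$. The point is therefore linearly unstable for every $\tau$ and $\gamma$. For Algorithm 2 with $\theta=0$ and $\beta=\nu/\tau$, the characteristic polynomial of that Jacobian is

$$\lambda^3+(2-\epsilon+2\beta)\lambda^2+\nu\epsilon(\epsilon-2/\tau)\lambda+2\beta\nu\epsilon^2 .$$

If $\tau<2/\epsilon$, one coefficient is negative, so some root has positive real part and the point is again linearly unstable.

### 5.2 Convergence Rates to Approximate Stationary Points

The condition number also gives an explicit finite-time bound. For $w=\Pi_{\mathcal W}(\omega)$, let

$$H(\omega)=V(w)+\tfrac\gamma4\|F^z(\omega)\|_{\Lambda_k}^2, \tag{4}$$

where $F^z$ is $F$ with its anchor block, if any, set to zero. This function does not depend on $k$.

**Corollary 1.** *Consider a nonconvex-concave game satisfying Assumption 1, with $\chi<\infty$ and $\inf_{\mathcal X}\Phi>-\infty$. Run unperturbed Algorithm 2 with $\alpha=1$, $\gamma=1/(400L)$, $\theta=0$ and $\tau=10^6\chi^2$. Some iterate is ε-critical within $\mathcal O\big(\chi^2L(H(\omega_0)-\inf_{\mathcal X}\Phi)\varepsilon^{-2}\big)$ steps, where the hidden constant is absolute.*

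## 6 Discussion

For smooth games on compact convex sets, concavity in $y$ generically suffices for global linear convergence to local minmax equilibria with a finite timescale separation.

There are three limits to this conclusion. First, for a game that is not regular, the guarantee concerns an arbitrarily small random tilt of it. Second, we do not bound $\chi$ in terms of the size of the tilt, and our lower bound on the success probability of a perturbation is exponentially small in the dimension. The equilibrium guarantees are therefore not polynomial-time guarantees. Third, we assume exact gradients. Whether a timescale separation polynomial in the dimension and the inverse tilt size suffices with high probability remains open. We have not optimized the numerical constants.

## References

[1] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 2013.

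[2] P. Bianchi, W. Hachem, S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Mathematics of Operations Research*, 2024.

[3] J. Chae, K. Kim, D. Kim. Two-timescale extragradient for finding local minimax points. *ICLR*, 2024.

[4] Y. Chen, K. Cui, J. Kim, W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.

[5] D. Davis, D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Foundations of Computational Mathematics*, 2022.

[6] D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

[7] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 2016.

[8] D. Drusvyatskiy, B. S. Mordukhovich, T. T. A. Nghia. Second-order growth, tilt stability, and metric regularity of the subdifferential. *Journal of Convex Analysis*, 2014.

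[9] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[10] T. Fiez, L. J. Ratliff, E. Mazumdar, E. Faulkner, A. Narang. Global convergence to local minmax equilibrium in classes of nonconvex zero-sum games. *NeurIPS*, 2021.

[11] J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

[12] H. Hu, D. Simchi-Levi. Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.

[13] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[14] C. Jin, P. Netrapalli, M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

[15] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

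[16] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019.

[17] J. Li, M. Nagarajan, S. Pan, N. Zhang. Smoothing meets perturbation: Unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185, 2026.

[18] J. Li, L. Zhu, A. M.-C. So. Nonsmooth nonconvex-nonconcave minimax optimization: Primal-dual balancing and iteration complexity analysis. *Mathematical Programming*, 2025.

[19] T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

[20] Z.-Q. Luo, P. Tseng. Error bounds and convergence analysis of feasible descent methods: A general approach. *Annals of Operations Research*, 1993.

[21] X. Ma, W. Yao, J. J. Ye, J. Zhang. Calm local optimality for nonconvex-nonconcave minimax problems. *Set-Valued and Variational Analysis*, 2025.

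[22] M. Nouiehed, J. D. Lee, M. Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024, 2018.

[23] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.

[24] W. Ouyang, A. Milzarek. A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. *Mathematical Programming*, 2025.

[25] J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov-Perron framework. arXiv:2608.03001, 2026.

[26] S. M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 1992.

[27] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[28] J. E. Spingarn, R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 1979.

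[29] J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

# Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

## A Preliminaries

We use two classical facts.

**Fact 1** ([9, Chapters 2–3])**.** *A Lipschitz map $\mathbb R^m\to\mathbb R^m$ is differentiable almost everywhere and sends null sets to null sets. By the area formula, the set where its derivative is singular has a null image.*

**Fact 2** ([27, Theorem III.7])**.** *Let $T$ be a $C^1$ diffeomorphism near a fixed point at which $DT$ has spectral radius greater than one. The point has an open neighborhood $U$ such that the points whose forward orbits stay in $U$ lie in a $C^1$ submanifold of positive codimension.*

The next lemma is a constrained form of results in [15, 23].

**Lemma 3.** *In a nonconvex-PŁ game satisfying Assumption 1, $\mathcal Y_*(x)\neq\emptyset$ and*

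$$\operatorname{dist}(y,\mathcal Y_*(x))\le r_2(x,y)/\mu\qquad\text{for all }(x,y)\in\mathcal Z.$$

*If $y\in\mathcal Y_*(x)$, then $\operatorname{dist}(y,\mathcal Y_*(x'))\le\kappa\|x-x'\|$ and $\nabla\Phi(x)=\nabla_1f(x,y)$. The gradient $\nabla\Phi$ is $L(1+\kappa)$-Lipschitz on $\mathcal X$.*

*Proof.* Fix $(x,y)$, and put $q=\Phi(x)-f(x,\cdot)$. For $0<\lambda<\sqrt{\mu/2}$, let $y'$ minimize $\sqrt q+\lambda\|\cdot-y\|$ over $\mathcal Y$. If $q(y')>0$, optimality gives $r_2(x,y')\le2\lambda\sqrt{q(y')}$, contradicting the PŁ inequality. Hence $y'\in\mathcal Y_*(x)$ and $\lambda\|y'-y\|\le\sqrt{q(y)}$. Letting $\lambda\uparrow\sqrt{\mu/2}$ gives

$$\operatorname{dist}(y,\mathcal Y_*(x))\le\sqrt{2q(y)/\mu}\le r_2(x,y)/\mu.$$

If $y\in\mathcal Y_*(x)$, then $r_2(x',y)\le L\|x-x'\|$. This gives the second distance bound, and also

$$0\le\Phi(x')-f(x',y)\le L^2\|x-x'\|^2/(2\mu).$$

Thus $\nabla_1f(x,y)$ is a derivative of $\Phi$ at $x$ relative to $\mathcal X$. It is unique because $\mathcal X$ is convex with nonempty interior. The Lipschitz bound follows from the second distance bound. ∎

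## B Regularity Analysis: Proof of Theorem 1

**Lemma 4.** *Let $S\subset\mathbb R^m$ be nonempty, closed and convex, let $\psi:S\to\mathbb R^m$ be Lipschitz, and let $E\subset\mathbb R^m$ be null. Put $A_a=\psi+a+N_S$. For almost every $a$, each zero $v^*$ of $A_a$ satisfies $v^*-\psi(v^*)-a\notin E$, and there is $K$ such that*

$$\|v-v^*\|\le K\operatorname{dist}(0,A_a(v))\qquad\text{for all }v\in S\text{ near }v^*. \tag{5}$$

*Proof.* The map $\mathcal N(\omega)=\psi(\Pi_S\omega)+\omega-\Pi_S\omega$ is Lipschitz. By Fact 1, for almost every $a$, every solution of $\mathcal N(\omega)=-a$ lies outside $E$ and is a point where $\mathcal N$ has an invertible derivative.

Fix such an $a$ and a zero $v^*$. The point $\omega^*=v^*-\psi(v^*)-a$ projects to $v^*$ and solves $\mathcal N(\omega^*)=-a$. Therefore $\omega^*\notin E$, and $\|\omega-\omega^*\|\le K\|\mathcal N(\omega)+a\|$ for $\omega$ near $\omega^*$.

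Let $e=\psi(v)+a+n$ be the shortest element of $A_a(v)$, and put $\omega=v+n$. Then $\Pi_S\omega=v$, $\mathcal N(\omega)+a=e$, and $\|\omega-\omega^*\|\le C\|v-v^*\|+\|e\|$. If $\|v-v^*\|$ and $\|e\|$ are below a fixed threshold, it follows that $\|v-v^*\|\le\|\omega-\omega^*\|\le K\|e\|$. If $\|e\|$ exceeds that threshold, (5) holds for $v$ close enough to $v^*$. ∎

*Proof of Theorem 1.* Suppose (5) holds at every zero and $\operatorname{dist}(0,A_a(\cdot))$ is bounded away from zero outside a bounded set. This residual is lower semicontinuous, so the zeros form a compact set. They are isolated by (5), and hence finite in number. Outside open neighborhoods on which (5) holds, the residual has a positive lower bound. Thus $A_a$ is regular.

For part 1, apply Lemma 4 with $\psi=g$ and $S=\mathcal Z$. Assumption 2 and compactness of $\mathcal Y$ give the bound at infinity. If the sets are piecewise smooth, let $E$ be the complement of the product of the open sets on which their projections are $C^1$. This gives strict complementarity.

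For part 2, argue in the same way with $\psi=\nabla\Phi$ and $S=\mathcal X$. By Lemma 3, the residual of $\nabla\Phi+a+N_{\mathcal X}$ at $x$ equals the residual $r(x,y)$ of the tilted game at any $y\in\mathcal Y_*(x)$.

For part 3, apply Lemma 4 with $\psi=g$ and $E$ as in part 1. The best response of the tilted game is unique and continuous. Evaluating (5) along it gives (5) for the map $\nabla\Phi+N_{\mathcal X}$ of that game, and the first paragraph applies.

It remains to show that a regular nonconvex-concave game has $\chi<\infty$. A point $(x^*,y)$ is critical exactly when it is a saddle point of the convex-concave function $f_{x^*}$. For fixed $x^*$, these points form a convex set, which is also finite. Hence distinct critical points have distinct $x$-components.

Given $z,z'\in\mathcal Z$, put $Q=r(z)+r(z')+L\|x-x'\|$. If $Q\le\eta$, there are critical points within $Kr(z)$ of $z$ and within $Kr(z')$ of $z'$. Their $x$-components differ by at most $(K+1/L)Q$. So there is $\eta'\in(0,\eta]$ such that the two critical points coincide whenever $Q\le\eta'$, and then $\|y-y'\|\le KQ$. If $Q>\eta'$, then $\|y-y'\|\le\operatorname{diam}(\mathcal Y)Q/\eta'$. This proves (3). ∎

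## C Potential Functions

### C.1 Growth and Descent

**Lemma 5.** *Let $V$ be a potential for some $\Lambda$. There are $c,C,\epsilon_0,t_0>0$ with the following properties.*

*(i) If $R(w)\le\eta$, then $\operatorname{dist}(V(w),V(\mathcal S))\le CR(w)^2$. If $\ell\in V(\mathcal S)$ and $|V(w)-\ell|\le\epsilon_0$, then $|V(w)-\ell|\le CR(w)^2$.*

*(ii) If $w^*\in\mathcal S$ is a local minimizer, then $V(w)\ge V(w^*)+c\operatorname{dist}(w,\mathcal S)^2$ near $w^*$.*

*(iii) If $w^*\in\mathcal S$ is not a local minimizer and $0<t\le t_0$, then some $w\in\mathcal W$ satisfies $\|w-w^*\|\le t$ and $V(w)\le V(w^*)-ct^2$.*

*Proof.* Put $s(w)=\operatorname{dist}(0,\nabla V(w)+N_{\mathcal W}(w))$. By (P2), $cR\le s\le CR$. For $\bar w\in\mathcal S$, Taylor's inequality at $\bar w$ and at $w$ gives

$$-C\|w-\bar w\|^2\le V(w)-V(\bar w)\le s(w)\|w-\bar w\|+C\|w-\bar w\|^2. \tag{6}$$

(i) The first claim follows from (6) and (P3). For the second, take $\epsilon_0\le\eta^2$ smaller than half of every gap in $V(\mathcal S)$. Then $\ell$ is the element of $V(\mathcal S)$ nearest to $V(w)$, which settles the case $R(w)\le\eta$. The case $R(w)>\eta$ is immediate.

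(ii) Choose $K'$ such that $\operatorname{dist}(\cdot,\mathcal S)\le K's$ wherever $s$ is small. Let $w$ be near $w^*$ with $t=\operatorname{dist}(w,\mathcal S)>0$, and put $\epsilon=1/(4K')$. Let $w'$ minimize $V+\epsilon t\|\cdot-w\|$ over the points of $\mathcal W$ within distance $t$ of $w$. Since $V(w')\ge V(w^*)$, we have $\epsilon t\|w'-w\|\le V(w)-V(w^*)$.

Suppose $V(w)-V(w^*)<\epsilon t^2/2$. Then $\|w'-w\|<t/2$, so optimality gives $s(w')\le\epsilon t$. This yields $t/2<\operatorname{dist}(w',\mathcal S)\le t/4$, a contradiction.

(iii) Let $w_t$ minimize $V$ over the points of $\mathcal W$ within distance $t$ of $w^*$, and put $m(t)=V(w^*)-V(w_t)$. The function $m$ is positive and nondecreasing, and $m(t)\le Ct^2$ by (6). For $t\le t_0$, with $t_0$ independent of $w^*$, part (i) gives $s(w_t)\ge c\sqrt{m(t)}$.

Now $s(w_t)$ is the supremum of $-\langle\nabla V(w_t),v\rangle$ over feasible unit directions $v$ at $w_t$. Moving in these directions shows that $m'(t)\ge c\sqrt{m(t)}$ wherever $m$ is differentiable. Since $\sqrt m$ is monotone, $\sqrt{m(t)}\ge\int_0^t(\sqrt m)'\ge ct/2$. ∎

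### C.2 Proof of Lemma 1

**Smoothness.** The function $f_u(\cdot,y)$ is $L$-strongly convex on $\mathcal X$. Denote its minimizer by $\tilde x=\tilde x(y,u)$. Strong convexity gives

$$\|\tilde x(y,u)-\tilde x(y',u')\|\le\|y-y'\|+2\|u-u'\|.$$

By Danskin's theorem, $\nabla\varphi=(\nabla_2f(\tilde x,y),\,2L(u-\tilde x))$, and this map is $7L$-Lipschitz.

Let $\hat y$ maximize $\varphi(\cdot,u)$, and put $\hat x=\tilde x(\hat y,u)$. First-order optimality and concavity show that $\hat y\in\mathcal Y_*(\hat x)$, so $(\hat x,\hat y)$ is a saddle point of $f_u$. Consequently $M(u)=\min_{x\in\mathcal X}\{\Phi(x)+L\|x-u\|^2\}$. This objective is $L$-strongly convex with minimizer $\hat x$. Hence $\hat x$ is $2$-Lipschitz in $u$, and $\nabla M=2L(u-\hat x)$ is $6L$-Lipschitz.

The gradient of $f_u$ in $(x,y,u)$ and the map $h$ are both $5L$-Lipschitz. Thus $\nabla V$ is $31L$-Lipschitz. Since $\Lambda_k\preceq I$ and $\gamma\le1/(400L)$, (P1) holds. Also,

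$$V=(f_u-\varphi)+(M-\varphi)+M\ge\inf_{\mathcal X}\Phi.$$

**Relative error.** The formulas above give

$$\nabla V(w)-h(w)=\big(0,\ \ 2\nabla_2f(x,y)-2\nabla_2f(\tilde x,y),\ \ 4L(\tilde x-\hat x)\big). \tag{7}$$

Fix $n\in N_{\mathcal W}(w)$. Let $s_1,s_2,s_3$ be the norms of the three blocks of $h(w)+n$, so that $s_3=2L\|x-u\|$. Put $\sigma=s_1+s_2$ and $e=L\|\tilde x-\hat x\|$. Strong convexity gives $L\|x-\tilde x\|\le s_1$, and therefore $r_2(\tilde x,y)\le\sigma$.

Add the three inequalities

$$f_u(\hat x,y)\ge f_u(\tilde x,y)+\frac{e^2}{2L},\qquad f_u(\hat x,\hat y)\ge f_u(\hat x,y),\qquad f_u(\tilde x,\hat y)\ge f_u(\hat x,\hat y)+\frac{e^2}{2L},$$

and then use concavity. This gives

$$e^2/L\le f(\tilde x,\hat y)-f(\tilde x,y)\le\sigma\|y-\hat y\|. \tag{8}$$

We bound $\|y-\hat y\|$ by applying (3) to $(\tilde x,y)$ and $(\hat x,\hat y)$. The optimality conditions for $\tilde x$, $\hat x$ and $\hat y$ give

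$$r(\tilde x,y)\le\sigma+2L\|\tilde x-u\|\le\sigma+2s_1+s_3,\qquad r(\hat x,\hat y)\le2L\|\hat x-u\|\le2s_1+s_3+2e.$$

By (3) and (8), $e^2\le\chi\sigma(5\sigma+2s_3+3e)$. Young's inequality gives

$$3\chi\sigma e\le\tfrac12e^2+\tfrac92\chi^2\sigma^2,\qquad 2\chi\sigma s_3\le512\chi^2\sigma^2+\tfrac1{512}s_3^2.$$

Since $\chi\ge1$, we obtain $e^2\le1043\chi^2\sigma^2+s_3^2/256$. With $\beta=\nu/\tau_k\le\nu/(10^6\chi^2)$, (7) now yields

$$\|\nabla V-h\|_{\Lambda_k}^2\le4\nu s_1^2+16\beta e^2\le\frac{s_1^2}{32}+\frac{\nu}{16}(s_1^2+s_2^2)+\frac{\beta s_3^2}{16}\le\frac{s_1^2+\nu s_2^2+\beta s_3^2}{16}.$$

This is (P2). So far we have used only Assumption 1, the concave game structure, $\chi<\infty$ and $\inf_{\mathcal X}\Phi>-\infty$.

**Error bound.** We have $r(x,y)\le s_1+s_2+s_3$ for every $n$, and $2L\|x-u\|=s_3$. Regularity therefore gives (P3). The set $\mathcal S$ is finite, so (P4) holds.

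**Equilibria.** Suppose $w^*=(x^*,y^*,x^*)\in\mathcal S$ locally minimizes $V$. Since $z^*$ is a saddle point of $f_{x^*}$, we have $\hat x(x^*)=x^*$ and $V(w^*)=f(z^*)$. Let $u\in\mathcal X$ be near $x^*$. Then $\|\hat x-x^*\|\le2\|u-x^*\|$ and $r(\hat x,\hat y)\le6L\|u-x^*\|$. By (3), $\|\hat y-y^*\|\le8\chi\|u-x^*\|$. Lemma 5(ii) and finiteness of $\mathcal S$ give

$$f(u,\hat y)=f_u(u,\hat y)\ge f_u(\hat x,\hat y)=V(\hat x,\hat y,u)\ge f(z^*)+c\|u-x^*\|^2.$$

This verifies Definition 3. ∎

### C.3 Proof of Lemma 2

We have $V\ge\Phi$, so $V$ is bounded below. In the norms of (P1), $g$ and $\nabla f$ are $\tau L$-Lipschitz. The map $(2\nabla\Phi,0)$ has constant $2L(1+\kappa)\le\tau L$. This proves (P1). By Lemma 3,

$$\|\nabla V-g\|_\Lambda=2\|\nabla\Phi(x)-\nabla_1f(x,y)\|\le2\kappa r_2\le\tfrac14\sqrt\tau\,r_2,$$

which proves (P2).

The set $\mathcal S$ is the union of the sets $\{x^*\}\times\mathcal Y_*(x^*)$ over the finitely many zeros $x^*$ of $\nabla\Phi+N_{\mathcal X}$. On each of them $V=\Phi(x^*)$. The residual of $\nabla\Phi+N_{\mathcal X}$ at $x$ is at most $r_1+\kappa r_2$. So if $r(z)$ is small, then $\|x-x^*\|\le Cr(z)$ for some $x^*$. By Lemma 3,

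$$\operatorname{dist}(y,\mathcal Y_*(x^*))\le\big(r_2(z)+L\|x-x^*\|\big)/\mu\le Cr(z).$$

This proves (P3).

Suppose $z^*\in\mathcal S$ locally minimizes $V$. For $x\in\mathcal X$ near $x^*$, choose $y\in\mathcal Y_*(x)$ with $\|y-y^*\|\le\kappa\|x-x^*\|$. Lemma 5(ii) gives

$$f(x,y)=\Phi(x)=V(x,y)\ge f(z^*)+c\|x-x^*\|^2.$$

Thus $z^*$ is a strict local minmax equilibrium, and $x^*$ locally minimizes $\Phi$. Conversely, if $x^*$ locally minimizes $\Phi$, then every point of $\{x^*\}\times\mathcal Y_*(x^*)$ locally minimizes $V$, because $V\ge\Phi$. Local minimality therefore depends only on $x^*$, which proves (P4). ∎

## D Convergence Analysis

### D.1 The Merit Function

Let $V$ be a potential for some $\Lambda=\Lambda_k$, and let $H$ be given by (4).

**Lemma 6.** *There are $C,\epsilon_1>0$ such that, for all $\omega,\delta$, all $w\in\mathcal W$ and all $\alpha\in(0,1]$:*

*(i) $H(\omega-\alpha\gamma\Lambda F(\omega))\le H(\omega)-\frac{\alpha\gamma}8\|F(\omega)\|_\Lambda^2$.*

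*(ii) $H(w-\gamma\Lambda h(w))\le V(w)$.*

*(iii) $H(\omega+\delta)\le H(\omega)+C(\|F(\omega)\|+\|\delta\|)\|\delta\|$.*

*(iv) If $\ell\in V(\mathcal S)$ and $|H(\omega)-\ell|\le\epsilon_1$, then $|H(\omega)-\ell|\le C\|F(\omega)\|^2$.*

*Proof.* The change of variables $w\mapsto\Lambda^{-1/2}w$ scales each block by a constant, so it respects the projections. We may therefore assume $\Lambda=I$.

(i) Write $F=F(\omega)$ and $\omega^+=\omega-\alpha\gamma F$. Let $w,w^+$ be the projections of $\omega,\omega^+$. Put $\Delta=w^+-w$ and $Q=\|\Delta\|^2/(\alpha\gamma)$. The normal vectors $n=(\omega-w)/\gamma$ and $n^+=(\omega^+-w^+)/\gamma$ satisfy

$$n^+-n=-\alpha F-\Delta/\gamma,\qquad h(w)+n^+=(1-\alpha)F-\Delta/\gamma .$$

From $\langle n^+-n,\Delta\rangle\ge0$ we get $\langle F,\Delta\rangle\le-Q$. From $\langle n^+,\Delta\rangle\ge0$ we then get $\langle h(w),\Delta\rangle\le-Q$. By (P1), (P2) and Young's inequality,

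$$V(w^+)-V(w)\le-Q+\tfrac14\|F\|\|\Delta\|+\tfrac1{20}Q\le-0.825\,Q+\tfrac{\alpha\gamma}8\|F\|^2 .$$

Next, $F(\omega^+)=(1-\alpha)F+e$ with $\|e\|\le1.1\|\Delta\|/\gamma$. Convexity of the squared norm gives $\|F^z(\omega^+)\|^2\le(1-\alpha)\|F^z\|^2+\|e\|^2/\alpha$. Therefore

$$H(\omega^+)-H(\omega)\le-\tfrac12Q-\tfrac{\alpha\gamma}4\|F^z\|^2+\tfrac{\alpha\gamma}8\|F\|^2 .$$

The anchor is unconstrained, so $Q\ge\alpha\gamma\|F-F^z\|^2$. This proves (i).

(ii) Let $\omega'=w-\gamma h(w)$, $w'=\Pi_{\mathcal W}(\omega')$ and $\Delta=w'-w$. Then $F(\omega')=h(w')-h(w)-\Delta/\gamma$ has norm at most $1.1\|\Delta\|/\gamma$. The projection inequality and (P1) give $\langle h(w'),\Delta\rangle\le-0.9\|\Delta\|^2/\gamma$. Expanding $V$ at $w'$ and using (P2),

$$H(\omega')-V(w)\le\Big(-0.9+\frac{1.1}4+\frac1{20}+\frac{1.21}4\Big)\frac{\|\Delta\|^2}\gamma\le0.$$

(iii) Let $\omega'=\omega+\delta$, let $w,w'$ be the projections, and put $n'=(\omega'-w')/\gamma$. Since $\langle n',w'-w\rangle\ge0$,

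$$V(w')-V(w)\le\langle\nabla V(w')+n',w'-w\rangle+C\|\delta\|^2\le\tfrac54\|F(\omega')\|\|\delta\|+C\|\delta\|^2 .$$

The claim follows because $F$ is Lipschitz.

(iv) Take $\epsilon_1=\epsilon_0/2$. If $\gamma\|F(\omega)\|^2/4>\epsilon_1$, the claim is immediate. Otherwise $w=\Pi_{\mathcal W}(\omega)$ satisfies $|V(w)-\ell|\le\epsilon_0$, and Lemma 5(i) applies with $R(w)\le\|F(\omega)\|$. ∎

Let $\mathcal S_-$ be the set of points of $\mathcal S$ that are not local minimizers of $V$.

**Lemma 7.** *There are $d_0,\bar\rho,c_0,p>0$ with the following property. If $\operatorname{dist}(\Pi_{\mathcal W}(\omega),\mathcal S_-)\le d_0$, $0<\rho\le\bar\rho$, and $\xi$ is uniform in the unit ball, then*

$$\mathbb P\big(H(\omega+\rho\xi)\le H(\omega)-c_0\rho^2\big)\ge p.$$

*Proof.* Write $F=F(\omega)$ and $w=\Pi_{\mathcal W}(\omega)$. It suffices to find $\omega'$ with

$$\|\omega'-\omega\|\le\rho/2,\qquad H(\omega')\le H(\omega)-c\rho(\|F\|+\rho). \tag{9}$$

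Indeed, Lemma 6(iii) then gives $H\le H(\omega)-c\rho^2/2$ on a ball of radius $c'\rho$ about $\omega'$, for a constant $c'\le1/2$. This ball is hit with probability $(c')^n$, where $n$ is the dimension of $\omega$. We distinguish two cases, using a small constant $\epsilon$ chosen in the first.

*Case 1: $\|F\|\le\epsilon\rho$.* By (P3), some $\bar w\in\mathcal S$ lies within $K\epsilon\rho$ of $w$. By (P4), $\bar w\in\mathcal S_-$ if $d_0$ and $\bar\rho$ are small. Let $w'$ be given by Lemma 5(iii) at $\bar w$ with $t=c_1\rho$, and put $\omega'=w'-\gamma\Lambda h(w')$. Since $\omega=w-\gamma\Lambda h(w)+\gamma\Lambda F$, we have $\|\omega'-\omega\|\le C(c_1+\epsilon)\rho$. Lemma 6(ii) and (6) give

$$H(\omega')\le V(\bar w)-cc_1^2\rho^2,\qquad H(\omega)\ge V(w)\ge V(\bar w)-C\epsilon^2\rho^2 .$$

Choosing first $c_1$ and then $\epsilon$ small gives (9).

*Case 2: $\|F\|>\epsilon\rho$.* Put $c_2=\min\{\epsilon,1/(2\gamma\|\Lambda\|)\}$ and $\alpha'=c_2\rho/\|F\|\le1$. The point $\omega'=\omega-\alpha'\gamma\Lambda F$ lies within $\rho/2$ of $\omega$. Lemma 6(i) gives $H(\omega')\le H(\omega)-c\rho\|F\|$, which implies (9). ∎

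### D.2 Proof of Theorems 2 and 3

By Lemmas 1 and 2, a single function $V$ is a potential for $\Lambda_k$ for all large $k$. Fix one such matrix and call it $\Lambda_*$. We use $\Lambda_*$ in Lemmas 6(ii)–(iv) and 7, so their constants do not depend on $k$. It suffices to prove the theorems with "local minimizer of $V$ in $\mathcal S$" in place of "strict local minmax equilibrium."

**A common recursion.** Put $m_k=(k+1)^{-\theta}$ and $F_k=F(\omega_k)$. We have $cm_kI\preceq\Lambda_k\preceq CI$. Lemma 6(i), Lemma 6(iii) and Young's inequality give, for large $k$,

$$H(\omega_{k+1})\le H(\omega_k)-cm_k\|F_k\|^2+C\|\delta_k\|^2/m_k . \tag{10}$$

The last term is summable because $\rho_j\le2^{-j}\rho_0$, and $H$ is bounded below. So on every run $H(\omega_k)$ converges to some $\ell$, and $\liminf_k\|F_k\|=0$. By Lemma 5(i), $\ell\in V(\mathcal S)$.

Put $D_k=H(\omega_k)-\ell$. By Lemma 6(iv), there is $c_3\in(0,1)$ such that, for large $k$,

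$$D_{k+1}\le D_k-c_3m_k|D_k|+C\|\delta_k\|^2/m_k . \tag{11}$$

We also have $\|\omega_{k+1}-\omega_k\|\le C(\|F_k\|+\|\delta_k\|)$.

**Proof of (a).** Here $\delta_k=0$, so $D_k$ is eventually nonincreasing and nonnegative. By (11), $D_k=\mathcal O(\exp(-ck^{1-\theta}))$. By (10), $\|F_k\|^2\le CD_k/m_k$. Summing the steps shows that $\omega_k$ converges at the stated rate to a zero of $F$. Its projection lies in $\mathcal S$.

**Proof of (b).** Steps 1 and 2 hold on every run, for all sufficiently large $j$.

*Step 1: estimates around a perturbation.* Write $D^+$ and $D^-$ for the positive and negative parts of $D$. For $k<(j+1)^2$ we have $1/m_k\le j+1$. Put

$$e_j=\exp\Big(-\frac{c_3}2\sum_{k=j^2+1}^{(j+1)^2-1}m_k\Big)\le\exp\Big(-\frac{c_3}2j^{1-2\theta}\Big).$$

Since $\theta<1/2$, $e_j$ decays faster than every power of $j$. Over the $2j$ unperturbed steps following step $j^2$, (11) multiplies $D^+$ by at most $e_j$ and $D^-$ by at least $1/e_j$. In particular,

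$$D^+_{(j+1)^2}\le e_j\big(D^+_{j^2}+Cj\rho_j^2\big). \tag{12}$$

Summing (10) from $k$ to infinity and using $\rho_{i+1}\le\rho_i/2$ gives $D_k^-\le Cj\rho_j^2$ for all $k\ge j^2$. Hence

$$D^-_{j^2+1}\le e_jD^-_{(j+1)^2}\le Cje_j\rho_j^2=o(\rho_j^2). \tag{13}$$

Let $q_j=D^+_{j^2}/\rho_j^2$. If $\rho_j=\rho_{j-1}/2$, then (12) gives $q_j\le4e_{j-1}(q_{j-1}+Cj)$. Otherwise $\rho_j\ge j\|F_{j^2}\|$, and Lemma 6(iv) gives $q_j\le C/j^2$. These bounds show first that $q_j$ is bounded and then that $q_j\to0$. Together with (13), this gives

$$\limsup_{j\to\infty}\ \frac{H(\omega_{j^2})-H(\omega_{j^2+1})}{\rho_j^2}\le0 . \tag{14}$$

*Step 2: convergence.* By Step 1 and (11), $|D_k|\le Cj\rho_j^2$ for $j^2\le k\le(j+1)^2$. Then (10) gives $\|F_k\|\le Cj\rho_j$ for $j^2\le k<(j+1)^2$. The path length between times $j^2$ and $(j+1)^2$ is therefore at most $Cj^2\rho_j$, which is summable. So $\omega_k$ converges to a zero $\omega^*$ of $F$. Its projection $w^*$ lies in $\mathcal S$ and satisfies $V(w^*)=\ell$.

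*Step 3: the limit is a local minimizer.* Let $A_j$ be the event

$$H(\omega_{j^2}+\rho_j\xi_j)\le H(\omega_{j^2})-c_0\rho_j^2.$$

For large $j$, the update $T_{j^2}$ does not increase $H$. By (14), only finitely many $A_j$ occur on any run.

On the event $w^*\in\mathcal S_-$, Lemma 7 gives $\mathbb P(A_j\mid\xi_1,\dots,\xi_{j-1})\ge p$ for all large $j$. By Lévy's conditional Borel-Cantelli lemma, infinitely many $A_j$ occur almost surely on that event. Hence the event has probability zero.

*Step 4: the rate.* Suppose $w^*$ is a local minimizer. Then $H\ge\ell$ near $\omega^*$. Lemma 6(i), with $\Lambda_*$ and $\alpha=1$, gives $\|F_k\|^2\le CD_k$ for large $k$. By (2) and (12),

$$\rho_j^2\le C\big(j^2D_{j^2}+e^{-2j^2}\big),\qquad D_{(j+1)^2}\le Cj^3e_j\big(D_{j^2}+e^{-2j^2}\big).$$

Let $E_j=\prod_{1\le i<j}e_i^{1/2}$, so that $e^{-j^2}\le E_j\le\exp(-cj^{2-2\theta})$ for $j\ge2$. For large $j$ we have $Cj^3e_j^{1/2}\le1/2$. The ratios $b_j=D_{j^2}/E_j$ then satisfy $b_{j+1}\le(b_j+1)/2$ and are bounded. Thus $\rho_j=\mathcal O(jE_j^{1/2})$. Summing the path lengths from Step 2 gives $\|\omega_k-\omega^*\|=\mathcal O(\exp(-ck^{1-\theta}))$.

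**Proof of (c).** Now $T_k=T$ and $\Lambda_k=\Lambda$ are constant. In the coordinates where $\Lambda=I$, monotonicity of the projection and (P1) give

$$\langle T\omega-T\omega',\omega-\omega'\rangle\ge(1-\alpha-\alpha/10)\|\omega-\omega'\|^2\ge0.45\|\omega-\omega'\|^2 .$$

So $T$ has a Lipschitz inverse on its image, and preimages of null sets are null.

Next we show that $T$ is $C^1$ near each fixed point. For a closed convex set $S$ and $t>0$, let $\Psi_t(v)=\Pi_Sv+t(v-\Pi_Sv)$. This map is Lipschitz, its inverse is $\Psi_{1/t}$, and $\Pi_S\circ\Psi_t=\Pi_S$. If $\Pi_S$ is $C^1$ near $v$, then $\Psi_t$ is a $C^1$ diffeomorphism there, so $\Pi_S$ is $C^1$ near $\Psi_t(v)$.

Apply this to each block. Strict complementarity then makes $\Pi_{\mathcal W}$ continuously differentiable near each fixed point $\omega^*=w^*-\gamma\Lambda h(w^*)$. Since $f\in C^2$ and $T$ is strongly monotone, $T$ is a $C^1$ diffeomorphism near $\omega^*$.

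Let $w^*\in\mathcal S_-$ and $\ell=V(w^*)$. We claim that $DT(\omega^*)$ has spectral radius greater than one. Lemmas 5(iii) and 6(ii) give points $\omega^{(t)}$ with $\|\omega^{(t)}-\omega^*\|\le Ct$ and $H(\omega^{(t)})\le\ell-ct^2$. By Lemma 6(i) and (iv), there is $c_4>0$ such that, for each fixed $N$ and all sufficiently small $t$,

$$c(1+c_4)^Nt^2\le\ell-H(T^N\omega^{(t)})\le C\|T^N\omega^{(t)}-\omega^*\|^2 .$$

The constants do not depend on $N$. Dividing by $t^2$ and letting $t\to0$ gives $\|DT(\omega^*)^N\|^2\ge c(1+c_4)^N$. This proves the claim.

Cover the fixed points that project into $\mathcal S_-$ by countably many neighborhoods from Fact 2. An orbit converging to one of these points eventually stays in one of the neighborhoods. Its initial point therefore lies in a countable union of iterated preimages of null sets, which is null. Together with (a), this proves (c). ∎

### D.3 Proof of Corollary 1

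Lemma 6(i) uses only (P1) and (P2), which Appendix C.2 proves under the hypotheses of the corollary. We have $\Lambda\succeq(\nu/\tau)I$, $r(z_k)^2\le3\|F_k\|^2$ and $H\ge\inf_{\mathcal X}\Phi$. Summing Lemma 6(i) over $N$ steps gives

$$\min_{k<N}r(z_k)^2\le\frac{24\tau}{\nu\gamma N}\Big(H(\omega_0)-\inf_{\mathcal X}\Phi\Big).$$

Substituting $\tau=10^6\chi^2$ and $\gamma=1/(400L)$ proves the claim. ∎
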